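# An exponential gap between credal probabilistic circuits and their tree-shaped counterparts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Sum-product networks; Imprecise probabilities; Succinctness; Depth reduction

## Abstract

Every precise probabilistic circuit can be rewritten as a tree at quasi-polynomial cost. We prove that this fails for credal circuits, even approximately and even for tractable inferences. For each fixed $0<\gamma<1/2$, we construct a credal classifier of size $O(n)$ whose lower and upper class posteriors can be computed with $O(n)$ operations under any pattern of missing features. Every tree-shaped credal circuit that matches all these bounds within additive error $1/2-\gamma$ has $2^{\Omega(n)}$ nodes, even if it may use arbitrary closed convex local credal sets. Unrolling is therefore optimal in the worst case, up to a constant in the exponent.

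Depth reduction fails as well. For an explicit circuit of linear size, approximating all upper probabilities of evidence within a constant factor at polynomial size requires depth $\Omega(n/\log n)$. Finally, for polynomial-size circuits over binary variables and tree sizes above a quasi-polynomial threshold, we determine the worst-case multiplicative error of trees on upper probabilities, up to a logarithmic factor in the exponent.

## 1. Introduction

Probabilistic circuits, such as sum-product networks (SPNs) [9], build a distribution from mixtures and products arranged in an acyclic directed graph. Sharing nodes saves space, but the saving is limited. The depth reduction of Valiant et al. [13], adapted in [11,4,15], turns a polynomial-size circuit over $n$ binary variables into one of polynomial size and depth $O(\log n)$. It thus gives an equivalent tree of size $n^{O(\log n)}$; see Yin and Zhao [15, Theorem 3.1].

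Credal sum-product networks (CSPNs), due to Mauá et al. [7,6], attach a set of weight vectors to each sum node. Their algorithm for conditional expectations requires a tree. Montalván Hernández et al. [8] go beyond trees with an algorithm that is exact for non-negative factorizing functions on every graph, and for conditional expectations of a variable $X_q$ on so-called $X_q$-queried graphs. On other graphs it returns the bounds of the unrolled tree. Related algorithms appear in [5,14].

These results leave open how much is gained by leaving trees behind. If credal circuits behaved like precise ones, each tractable circuit could be replaced by a moderately larger tree. In this paper we show that the gain is exponential.

- There is a linear-size $X_q$-queried classifier for which a tree needs $2^{\Omega(n/\log(1/\gamma))}$ nodes to match the posterior bounds within $1/2-\gamma$ on all partial observations (Theorem 2).
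- There is a linear-size circuit for which every tree with $t$ nodes misestimates some upper probability of evidence by a factor of at least $\frac13\,2^{\Omega(n/\log t)}$ (Theorem 1). This also rules out depth reduction (Corollary 1).
- Conversely, every polynomial-size CSPN over $n$ binary variables has a tree with at most $t$ nodes whose upper probabilities of evidence are within a factor $2^{O(n\log n/\log t)}$. This holds for $n^{c\log n}\le t\le 2^n$, where $c$ is a suitable constant (Theorem 3).

Each individual distribution in our hard models has a tree of size $O(n^2)$, so the gap is caused by imprecision alone. Table 1 compares the two settings.

**Table 1.** Worst-case cost of restructuring a polynomial-size circuit over $\Theta(n)$ binary variables.

| Target | Precise circuits [15] | Credal circuits |
|---|---|---|
| Size of a tree with posterior error at most a constant below $1/2$ | $n^{O(\log n)}$, with no error | $2^{\Omega(n)}$ |
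| Size of a tree with upper probabilities within a constant factor | $n^{O(\log n)}$, with no error | $2^{\Omega(n)}$ |
| Depth at polynomial size, upper probabilities within a constant factor | $O(\log n)$, with no error | $\Omega(n/\log n)$ |

The closest classical result is the separation of monotone Boolean circuits from monotone formulas [10]. For the question of whether a lower probability is positive, vacuous sums act as conjunctions and precise sums as disjunctions. That connection gives no bound for general credal sets, since one sum node can then realize any non-constant monotone function of its children.

Our argument rests on a different observation. A deep circuit can force imprecise choices to be made before later coins are tossed. A small tree must split the variables into independent blocks, and this reveals to each block something about its coins. The effect resembles information relaxation in stochastic control [1] and the role of variable orderings in [14]. To measure it, we combine a product decomposition of the kind used for arithmetic formulas [3], Shtarkov's normalized maximum likelihood [12], and the Fourier analysis of inner products familiar from randomness extraction [2].

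Section 2 fixes the notation and Section 3 defines the hard circuits. Section 4 proves an inequality that all small trees satisfy. Section 5 derives the lower bounds from it. Section 6 shows what trees can still achieve, and Section 7 concludes.

## 2. Preliminaries

All variables are binary, $\log$ has base 2, and $x\cdot z$ denotes the inner product modulo 2.

### 2.1. Credal sum-product networks

A CSPN is a rooted acyclic directed graph of sum nodes, product nodes and leaves. Each leaf carries a distribution of one variable, and $[V=v]$ denotes the leaf concentrated on $V=v$. The *scope* of a node is the set of variables at or below it. Children of a sum node have equal scopes, and children of a product node have disjoint scopes.

Each sum node $S$ carries a non-empty closed convex set $\mathcal W_S$ of probability vectors on its children $\operatorname{ch}S$. A selection $w$ of one vector per sum node defines a distribution $\mathbb P_{N,w}$ at each node $N$, with expectation $\mathbb E_{N,w}$. The distribution $\mathbb P_w$ at the root is called a *member* of the CSPN.

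The *size* of a CSPN is its number of nodes. Describing the sets $\mathcal W_S$ is free, which only strengthens our lower bounds. The *depth* is the length of a longest directed path. A CSPN is *tree-shaped* if no node has two parents. Allowing shared or imprecise leaves would change sizes only polynomially.

*Unrolling* creates one copy of a node for each path from the root to it. A CSPN of size $s\ge2$ and depth $\Delta$ unrolls to a tree of size at most $\min\{2^s,s^{\Delta+1}\}$.

### 2.2. Inferences

For a CSPN $\mathsf G$, we write $\overline{\mathbb E}_{\mathsf G}(f)$ and $\overline{\mathbb P}_{\mathsf G}(e)$ for the maximum expectation and probability over its members. *Evidence* $e$ is an assignment to a subset of the variables, identified with the corresponding event.

Given a class variable $A$, the *lower* and *upper posterior* given $e$ are the infimum and supremum of $\mathbb P_w(A=1\mid e)$ over the members with $\mathbb P_w(e)>0$. They are 0 and 1 if there is no such member. A CSPN is *$A$-queried* [8] if no edge of a path from the root to a leaf of $A$ lies on a cycle. Here a cycle is a pair of distinct directed paths that share only their two endpoints.

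A function is *factorizing* if it is a product of univariate functions, and *non-negative factorizing* if all its factors are non-negative. At a node, we keep only the factors that belong to its scope. We use the following known result.

**Fact 1** ([8, Theorem 1]; see [6] for evidence). *Let $f$ be non-negative factorizing. Let $\overline D(f)$ be the expectation of $f$ at a leaf $D$, and at product and sum nodes set*

$$\overline P(f)=\prod_{C\in\operatorname{ch}P}\overline C(f),\qquad \overline S(f)=\max_{w_S\in\mathcal W_S}\sum_{C\in\operatorname{ch}S}w_S(C)\,\overline C(f).$$

*Then $\overline N(f)=\max_w\mathbb E_{N,w}(f)$ at every node $N$. The same holds with minima in place of maxima.*

In particular, unrolling preserves lower and upper probabilities of evidence.

**Definition 1** *(Multiplicative approximation).* For $K\ge1$, a CSPN $\mathsf T$ is a *$K$-approximation* of $\mathsf G$ if, for all evidence $e$,

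$$\overline{\mathbb P}_{\mathsf G}(e)/K\le\overline{\mathbb P}_{\mathsf T}(e)\le K\,\overline{\mathbb P}_{\mathsf G}(e).$$

## 3. The separating circuits

We first define a circuit that alternates imprecise choices with fair coins, and then embed it in a classifier.

### 3.1. The parity circuit

**Definition 2** *(Parity circuit).* Let $\alpha=1/(2n)$. The circuit $\mathsf M_n$ has *choices* $X=(X_1,\dots,X_n)$, *coins* $Z=(Z_1,\dots,Z_n)$ and one more variable $Y$. For $a\in\{0,1\}$ and $i\le n$, let $S_{n+1,a}=[Y=a]$ and

$$S_{i,a}=\sum_{x\in\{0,1\}}w_{i,a}(x)\,[X_i=x]\times\Big(\sum_{z\in\{0,1\}}\tfrac12\,[Z_i=z]\times S_{i+1,\,a\oplus xz}\Big),$$

where $w_{i,a}(1)\in[\alpha,1-\alpha]$. The root is $S_{1,0}$, and only the nodes $S_{i,a}$ are shared.

This circuit has $O(n)$ nodes and edges.

**Lemma 1** *(Members of the parity circuit).*

1. *Under every member, $Z$ is uniform, $Y=X\cdot Z$ almost surely, and each value of $(X,Z)$ has probability at least $(\alpha/2)^n$.*
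2. *For every $x\in\{0,1\}^n$, some member gives $X=x$ probability at least $1/2$.*
3. *Every member is computed by a precise tree of size $O(n^2)$.*

**Proof.** The state $a$ is the running inner product. Given the past, each coin is fair and each value of a choice has probability at least $\alpha$. This proves the first claim. For the second, set $w_{i,a}(x_i)=1-\alpha$ and note that $(1-\alpha)^n\ge1/2$.

For the third, condition an interval of $\ell$ steps on its initial and final states. Its law is a mixture, over the middle state, of two products of such conditional laws. The size therefore satisfies $t(\ell)\le4t(\lceil\ell/2\rceil)+3$, which gives $O(n^2)$. □

**Remark.** Wide intervals are not essential. Replace $S_{i,a}$ by a chain of $k$ sum nodes. Each leads to the branch $X_i=1$ with a weight in $[1-(1-\alpha)^{1/k},\,1-\alpha^{1/k}]$ and otherwise continues, and the chain ends in the branch $X_i=0$. The members are unchanged, and each interval has width at most $\ln(2n)/k$. Thus size $O(n\log n/\epsilon)$ suffices for intervals of width at most $\epsilon<1$.

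### 3.2. The classifier

Fix $0<\gamma<1/2$ and $n\ge45\log(1/\gamma)$. Let $h=2^r$ be the least power of two with $h\ge8/\gamma$. Then

$$16\le h\le\gamma^{-5}\qquad\text{and}\qquad h^9\le2^n.\tag{1}$$

Put $\delta=\alpha^n2^{-4n-4}/h$.

The *features* are $V=(X,Z,Y)$, a second vector $V'$ of $2n+1$ bits, and two bits $B=B_1B_2$. Let $\mathcal R$ be the set of feature vectors with $B=00$, $V'=\mathbf 1-V$ and $Y=X\cdot Z$. Let $\mathcal S$ consist of the other vectors with $B=00$. Write $o,o_1,o_2$ for the vectors with $V=V'=\mathbf 0$ and $B=00,10,01$, respectively. Note that $o\in\mathcal S$.

**Definition 3** *(Classifier).* The root of $\mathsf C_{n,\gamma}$ is a precise sum of five components that share no nodes. Each component is the product of a class leaf and a circuit over the features. The weights are proportional to those listed.

| Class leaf | Features | Weight |
|---|---|---|
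| $[A=1]$ | $V$ follows $\mathsf M_n$, with $V'=\mathbf 1-V$ and $B=00$ | $1$ |
| $[A=0]$ | point mass at $o_1$ | $h2^{-n}$ |
| $[A=0]$ | point mass at $o_2$ | $1/h$ |
| $[A=1]$ | uniform on $B\ne00$ | $\delta$ |
| $[A=0]$ | uniform on $B=00$ | $\delta^2$ |

In the first component, each leaf $[V_j=v]$ of $\mathsf M_n$ is multiplied by $[V'_j=1-v]$.

The classifier has $O(n)$ nodes and edges and is $A$-queried. All evidence on the features has positive lower probability. Since $\mathbb P_w(A=0,e)$ does not depend on $w$, the posterior bounds are determined by the bounds on $\mathbb P_w(A=1,e)$. By Fact 1, they take $O(n)$ operations to compute, and the unrolled tree, of size $2^{O(n)}$, reproduces them exactly.

The copy $V'$ allows observations that do not rule out $o,o_1,o_2$. Write $V_j\simeq0$ for the evidence $V_j=0$, and $V_j\simeq1$ for the evidence $V'_j=0$. On $\mathcal R$, the evidence $V_j\simeq v$ is equivalent to $V_j=v$. It is also satisfied by $o$, $o_1$ and $o_2$.

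## 4. Intermediate results

In this section, $\mathsf T$ is a tree-shaped CSPN of size $t$ whose variables include $X,Z,Y$. We fix possibly empty evidence $e_0$ on its other variables. For $x\in\{0,1\}^n$, define a factorizing function $g_x$, and define a number $\rho$, by

$$g_x=\mathbb 1_{e_0}\,\mathbb 1_{X=x}\,(-1)^{Y+x\cdot Z},\qquad \rho=\max_z\overline{\mathbb P}_{\mathsf T}(e_0,Z=z).$$

For $\mathsf M_n$ with empty $e_0$, these definitions give $2^n\rho=1$ and $\overline{\mathbb E}(g_x)\ge1/2$ for every $x$. We show that a small tree cannot come close to having both properties.

Fix an integer $1\le L<n$. Call a node *large* if its scope contains more than $L$ coins, and *small* otherwise. A *piece* is a small node with a large parent. The subtrees below distinct pieces are disjoint and contain no large node.

Traverse $\mathsf T$ from the root, following one child of each large sum node and all children of each large product node, and stopping at small nodes. The set $\tau$ of pieces reached is a *frontier*. Its scopes partition the variables.

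**Lemma 2** *(Frontier decomposition).* *There are at most $t^{n/L}$ frontiers, and every member has the form*

$$\mathbb P_w=\sum_\tau\lambda_w(\tau)\bigotimes_{N\in\tau}\mathbb P_{N,w},\tag{2}$$

*where $\lambda_w(\tau)\ge0$ depends only on the weights at large nodes.*

**Proof.** Expanding the large nodes gives (2), with $\lambda_w(\tau)$ the product of the weights on the chosen edges.

Consider the visited large nodes that have no large child. Their scopes are disjoint, so there are between 1 and $n/L$ of them. In a tree they determine the traversal, because the other visited large nodes are exactly their ancestors. There are at most $t^{n/L}$ such sets of nodes. □

For a piece $N$, let $J_N$ be the set of indices of its coins. For $z\in\{0,1\}^{J_N}$, put

$$u_N(z)=\max_w\mathbb P_{N,w}(e_0,Z_{J_N}=z),\qquad \sigma_N=\sum_zu_N(z),\qquad \mu_N=u_N/\sigma_N,$$

where $e_0$ is restricted to the scope of $N$. If $\sigma_N=0$, take $\mu_N$ uniform. For a frontier, let $\sigma_\tau=\prod_{N\in\tau}\sigma_N$ and $\mu_\tau=\bigotimes_{N\in\tau}\mu_N$. Then $\mu_\tau$ is a distribution on $\{0,1\}^n$.

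**Lemma 3** *(Pieces can be optimized separately).* *For every $w$ and every frontier $\tau$,*

$$\sum_{\tau'}\lambda_w(\tau')\sigma_{\tau'}\le2^n\rho\qquad\text{and}\qquad\lambda_w(\tau)\sigma_\tau\le\rho/\|\mu_\tau\|_\infty.$$

**Proof.** Fix $z\in\{0,1\}^n$. Keep the weights of $w$ at large nodes, and below each piece $N$ use weights that attain $u_N(z_{J_N})$. This is a valid selection because the subtrees are disjoint. By (2),

$$\sum_{\tau'}\lambda_w(\tau')\,\sigma_{\tau'}\,\mu_{\tau'}(z)\le\rho.$$

Summing over $z$ gives the first inequality. Keeping only the term $\tau$ and maximizing over $z$ gives the second. □

Next we measure how predictable a parity is under $\mu_N$. Let $\widehat\mu_N(x)=\sum_z\mu_N(z)(-1)^{x_{J_N}\cdot z}$, and define

$$\varphi_N(x)=\max_{b\in\{0,1\}}\mu_N\{z:x_{J_N}\cdot z=b\}=\frac{1+|\widehat\mu_N(x)|}{2},\qquad\varphi_\tau=\prod_{N\in\tau}\varphi_N.$$

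**Lemma 4** *(Parities on a frontier).* *For every frontier $\tau$, every $w$ and every $x$,*

$$\prod_{N\in\tau}|\mathbb E_{N,w}(g_x)|\le2\sigma_\tau\varphi_\tau(x).\tag{3}$$

*Moreover,*

$$2^{-n}\sum_x\varphi_\tau(x)^{2L+2}\le\|\mu_\tau\|_\infty^{1/2}.\tag{4}$$

**Proof.** Suppose that $Y$ is not in the scope of $N$. Then $\mathbb E_{N,w}(g_x)$ is the difference between the probabilities of two events. These events are contained in $\{e_0,\ x_{J_N}\cdot Z_{J_N}=b\}$ for $b=0$ and $b=1$, respectively. Each has probability at most $\sigma_N\varphi_N(x)$, so the same bound holds for the absolute difference. For the one piece that contains $Y$, use $|\mathbb E_{N,w}(g_x)|\le\sigma_N\le2\sigma_N\varphi_N(x)$. This proves (3).

For (4), fix $N$ and write $m=\|\mu_N\|_\infty\ge2^{-L}$ and $y=\widehat\mu_N(x)^2\in[0,1]$. Two applications of convexity give

$$\varphi_N(x)^{2L+2}\le\Big(\frac{1+y}{2}\Big)^{L+1}\le y+(1-y)2^{-L-1}\le y+(1-y)\frac m2.$$

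By Parseval's identity, the mean of $y$ over uniform $x$ is $\sum_z\mu_N(z)^2\le m$. The mean of $\varphi_N^{2L+2}$ is therefore at most $m(3-m)/2$. This is at most $\sqrt m$, because $p(3-p^2)\le2$ for $p\in[0,1]$.

The sets $J_N$, for $N\in\tau$, are disjoint. Hence the functions $\varphi_N$ are independent under uniform $x$, and their means multiply. □

**Proposition 1** *(Inequality for trees).* *For every tree-shaped CSPN $\mathsf T$ of size $t$ as above, there is $x\in\{0,1\}^n$ such that*

$$\overline{\mathbb E}_{\mathsf T}(g_x)\le4\cdot2^{-n/(200\log t)}\cdot2^n\rho.$$

**Proof.** Let $L=\lceil12\log t\rceil$, so that $L+1\le14\log t$. If $L\ge n$, the claim follows from the trivial bound $\overline{\mathbb E}_{\mathsf T}(g_x)\le2^n\rho$. Otherwise, Lemma 2 gives at most $2^{n/12}$ frontiers.

Call $\tau$ *spread* if $\|\mu_\tau\|_\infty\le2^{-n/2}$. By (4), the mean over $x$ of $\sum_{\tau\text{ spread}}\varphi_\tau(x)^{2L+2}$ is at most $2^{n/12-n/4}=2^{-n/6}$. We can thus fix $x$ such that

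$$\varphi_\tau(x)\le2^{-n/(12(L+1))}\quad\text{for every spread }\tau.$$

Take any $w$. By Lemma 3, the sum of $\lambda_w(\tau)\sigma_\tau$ over spread frontiers is at most $2^n\rho$. Over the other frontiers it is at most $2^{n/12+n/2}\rho$. Using (2), (3) and $\varphi_\tau\le1$, we obtain

$$\mathbb E_w(g_x)\le2\big(2^{-n/(12(L+1))}+2^{-5n/12}\big)2^n\rho\le4\cdot2^{-n/(168\log t)}\cdot2^n\rho.\qquad\square$$

## 5. Main results

We first apply Proposition 1 to probabilities of evidence. We then show that even very coarse agreement on posteriors is enough to apply it.

### 5.1. Unconditional inferences

**Theorem 1** *(Size and accuracy of trees).* *If a tree-shaped CSPN of size $t$ is a $K$-approximation of $\mathsf M_n$, then*

$$K\ge\tfrac13\,2^{n/(400\log t)}.$$

*In particular, any constant factor requires $t=2^{\Omega(n)}$.*

**Proof.** Let $\mathsf T$ be the tree and take $e_0$ empty. A complete assignment with $y\ne x\cdot z$ has upper probability zero in $\mathsf M_n$, hence also in $\mathsf T$. By Lemma 1, for every $x$,

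$$\overline{\mathbb E}_{\mathsf T}(g_x)=\overline{\mathbb P}_{\mathsf T}(X=x)\ge\frac1{2K},\qquad\text{and}\qquad2^n\rho\le K.$$

Proposition 1 gives $8K^2\ge2^{n/(200\log t)}$. □

**Corollary 1** *(Size and depth).* *If a CSPN with any graph, of size $s$ and depth $\Delta$, is a $K$-approximation of $\mathsf M_n$, then*

$$(\Delta+1)\log s\ge\frac{n}{400\log(3K)}.$$

*Conversely, for every integer $1\le\Delta\le n$, there is a $1$-approximation of depth at most $2\Delta$ and size $n2^{O(n/\Delta)}$.*

**Proof.** For the lower bound, unroll the circuit and apply Fact 1 and Theorem 1.

For the converse, divide the $n$ steps into at most $\Delta$ blocks of length at most $\lceil n/\Delta\rceil$. For each block and initial state, create a sum node with one child per assignment to the block's choices and coins. That child multiplies the corresponding leaves by the node of the next block in the resulting state, or by the leaf of $Y$ after the last block. As credal set, take the convex hull of the laws that $\mathsf M_n$ allows for the block from that initial state. Backward induction with Fact 1 shows that the upper probabilities of evidence are unchanged. □

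For constant $K$, the least depth at which $\mathsf M_n$ has a polynomial-size $K$-approximation is therefore $\Theta(n/\log n)$.

### 5.2. Conditional inferences

A classifier that always answers $1/2$ has error at most $1/2$. The next theorem shows that any fixed improvement requires an exponentially large tree. It makes no assumption on the probabilities that the tree assigns to the features.

**Theorem 2** *(Credal classification).* *Let $0<\gamma<1/2$ and $n\ge45\log(1/\gamma)$. Let $\mathsf T$ be a tree-shaped CSPN over the variables of $\mathsf C_{n,\gamma}$. Suppose that, for all evidence on the features, its lower and upper posteriors are within $1/2-\gamma$ of those of $\mathsf C_{n,\gamma}$. Then $\mathsf T$ has size*

$$t\ge2^{\,n/(11000\log(1/\gamma))}.$$

**Proof.** We use the vectors $o_1$ and $o_2$ as reference masses, to turn posterior bounds into bounds on probabilities.

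The table lists the evidence we need, with the weight that each class gives it in $\mathsf C_{n,\gamma}$ before normalization at the root. The entries follow from Lemma 1 and $\delta\le2^{-n}\le h^{-2}$. They hold for every member, except in the last row, where they hold for some member.

| Row | Evidence | Class 1 | Class 0 | Sign |
|---|---|---|---|---|
| 1 | a vector in $\mathcal R$ | $\ge(\alpha/2)^n$ | $\le\delta^2$ | $+$ |
| 2 | a vector with $B\ne00$, other than $o_1,o_2$ | $>0$ | $0$ | $+$ |
| 3 | a vector in $\mathcal S$ | $0$ | $>0$ | $-$ |
| 4 | a vector in $\mathcal S\setminus\{o\}$, with $B_1$ missing | $\ge\delta2^{-4n-4}$ | $\le\delta^2$ | $+$ |
| 5 | $B_1=1$ | $\le2^{-n}$ | $h2^{-n}$ | $-$ |
| 6 | $B_2=1$ | $\le h^{-2}$ | $1/h$ | $-$ |
| 7 | $B_2=0$, and $Z_i\simeq z_i$ for $i\le n-2r$ | $\ge h^22^{-n}$ | $\le2h2^{-n}$ | $+$ |
| 8 | $B_2=0$, and $Z\simeq z$ | $\le2\cdot2^{-n}$ | $\ge h2^{-n}$ | $-$ |
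| 9 | $B_1=0$, and $Z_i\simeq z_i$ for $i\le2r$ | $\le2h^{-2}$ | $\ge1/h$ | $-$ |
| 10 | $B_1=0$, and $X\simeq x$ | $\ge1/2$ | $\le2/h$ | |

In every row, one class outweighs the other by a factor of at least $h/4\ge2/\gamma$. That class has posterior probability at least $1-\gamma/2$.

Let $Q$ be any member of $\mathsf T$. For a set $E$ of feature vectors, put

$$d(E)=Q(A=1,E)-Q(A=0,E).$$

The function $d$ is additive and satisfies $|d|\le Q$. Since $\gamma\ge1/h$, the accuracy assumption implies

$$d(e)\ge Q(e)/h\ \text{ in rows marked }+,\qquad d(e)\le-Q(e)/h\ \text{ in rows marked }-.$$

These inequalities also hold when $Q(e)=0$. By row 2, $d$ is non-negative at all vectors with $B_j=1$ other than $o_j$. Rows 5 and 6 then give, for $j=1,2$,

$$d(E)\le-Q(B_j=1)/h\qquad\text{whenever }o_j\in E\subseteq\{B_j=1\}.\tag{5}$$

*Step 1: the sets $\mathcal S$ and $\{B_1=1\}$ have little mass.* The events of row 7 partition $\mathcal R$ into $2^n/h^2$ parts. One of these events, say $e$, thus has $Q(e\cap\mathcal R)\le h^22^{-n}$. It contains $o$ and $o_1$, and lies in $\mathcal R\cup\mathcal S\cup\{B_1=1\}$. By row 3 and (5),

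$$0\le d(e)\le h^22^{-n}-\frac{Q(o)+Q(B_1=1)}{h}.$$

For $u\in\mathcal S\setminus\{o\}$, let $u'$ be $u$ with $B_1$ set to 1. Rows 3 and 4 give $Q(u)/h\le-d(u)\le d(u')\le Q(u')$. Summing yields $Q(\mathcal S\setminus\{o\})\le hQ(B_1=1)$. Together,

$$Q(\mathcal S)+Q(B_1=1)\le\eta:=2h^42^{-n}.\tag{6}$$

By (1), $\eta\le1/(8h^4)$.

*Step 2: no value of the coins is too likely.* For $e$ in row 8, we have $d(e)\le0$, and $Q(e\setminus\mathcal R)\le\eta$ by (6). Row 1 gives $Q(e\cap\mathcal R)\le h\,d(e\cap\mathcal R)\le h\eta$. Hence, for every $z$,

$$Q(B=00,\,Z=z)\le h\eta+\eta\le4h^52^{-n}.\tag{7}$$

*Step 3: the second reference is heavy.* Put $q=Q(B_2=1)$. For $e$ in row 9, we have $d(e)\le0$ and $Q(e\setminus\mathcal R)\le q+\eta$. As before, $Q(e\cap\mathcal R)\le h(q+\eta)$. The $h^2$ events of this row cover $\mathcal R$, so

$$1\le Q(\mathcal R)+q+\eta\le2h^3(q+\eta).$$

Thus $q\ge1/(4h^3)$. Applying (5) to $E=\{o_2\}$ also shows that $Q(o_2)>0$.

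*Step 4: every value of the choices can be made likely.* Steps 1–3 hold for all members of $\mathsf T$. Fix $x$ and let $e$ be the evidence of row 10. It contains $o_2$, so it has positive probability under every member. The upper posterior of $\mathsf T$ given $e$ exceeds $1/2$, so some member $Q$ has $d(e)>0$.

For this member, row 3 and (5) give

$$Q(\mathcal R,\,X=x)\ge d(e\cap\mathcal R)\ge q/h\ge\frac1{4h^4}.$$

Take $e_0=\{B=00\}$. Then $g_x$ equals 1 on $\mathcal R\cap\{X=x\}$, is at least $-1$ on $\mathcal S$, and vanishes elsewhere. By (6),

$$\overline{\mathbb E}_{\mathsf T}(g_x)\ge\frac1{4h^4}-\eta\ge\frac1{8h^4}\qquad\text{for every }x.$$

On the other hand, (7) gives $2^n\rho\le4h^5$. Proposition 1 and (1) now yield

$$2^{n/(200\log t)}\le128h^9\le h^{11}\le\gamma^{-55},$$

which is the claimed bound. □

## 6. What survives the removal of cycles

We now show that Theorem 1 is nearly the worst possible, and that Theorem 2 needs missing features. Both constructions use unrestricted local credal sets, so they bound the number of nodes rather than the length of a description.

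The first follows the recursion of Valiant et al. [13]. Their identities become inequalities under imprecision, and we limit the loss by stopping the recursion early.

**Theorem 3** *(Approximation by trees).* *Let $\mathsf G$ be a CSPN of size $s$ over $n\ge2$ binary variables, and let $1\le L\le n$ be an integer. There is a tree-shaped CSPN of size $2^{O(L)}s^{O(\log n)}$ whose upper expectations of all non-negative factorizing functions are within a factor $s^{O(n/L)}$ of those of $\mathsf G$.*

**Proof.** Make all product nodes binary. This at most squares the size, which we still call $s$. Write $|N|$ for the number of variables in the scope of $N$. Name the children of each product node $P$ as $P'$ and $P''$, with $|P'|\ge|P''|$.

For nodes $N$ and $D$, define $\Phi_{N,D}(f)$ to be 1 if $N=D$. Otherwise, it is 0 at a leaf, and at product and sum nodes

$$\Phi_{P,D}=\Phi_{P',D}\,\overline{P''},\qquad\Phi_{S,D}=\max_{w_S\in\mathcal W_S}\sum_{C\in\operatorname{ch}S}w_S(C)\,\Phi_{C,D}.$$

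We also allow $D=\varnothing$, with $|\varnothing|=0$ and $\Phi_{N,\varnothing}=\overline N$. This satisfies the same two recursions.

Call $\Phi=\Phi_{N,D}$ a *fragment* if it is not identically zero. Its variables are the $k=|N|-|D|$ variables in the scope of $N$ but not of $D$. By induction, $\Phi(f)=\max_{\nu\in\mathcal V}\nu(f)$ for a compact set $\mathcal V$ of non-negative measures on these variables. In particular, $m:=\Phi(1)>0$.

We construct a tree that approximates $\Phi/m$. For the root and $D=\varnothing$, this function is $\overline{\mathbb E}_{\mathsf G}$. Fragments without variables normalize to 1 and are omitted.

*Case $k\le L$.* Choose $\nu_0\in\mathcal V$ of mass $m$. Use one sum node with a child for each of the $2^k$ assignments. Its credal set is the convex hull of the distributions

$$\frac\nu m+\Big(1-\frac{\nu(1)}m\Big)\frac{\nu_0}m,\qquad\nu\in\mathcal V.$$

Its upper expectation lies between $\Phi/m$ and $2\Phi/m$.

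*Case $k>L$.* Put $\theta=|D|+k/2$, which is at least 1. Let $\mathcal P$ be the set of product nodes with $|P|>\theta\ge|P'|$. For every node $H$ with $|H|>\theta$, we claim that

$$\max_{P\in\mathcal P}\Phi_{H,P}\Phi_{P,D}\le\Phi_{H,D}\le\sum_{P\in\mathcal P}\Phi_{H,P}\Phi_{P,D}.\tag{8}$$

Such an $H$ is neither a leaf nor $D$. If $H\in\mathcal P$, only the term $P=H$ can be non-zero. At any other product node, multiply the inequalities for $H'$ by $\overline{H''}$. At a sum node, use that maximization over weights is monotone, positively homogeneous and subadditive. This proves (8) by induction.

For $H=N$, each non-zero term in (8) is a product of three fragments,

$$\Psi_P=\Phi_{N,P}\,\Phi_{P',D}\,\Phi_{P'',\varnothing},$$

whose variables partition those of $\Phi$. Construct their trees recursively and multiply them. Join these products by a precise sum node with weights proportional to $\Psi_P(1)$. With exact subtrees, the result would be $\sum_P\Psi_P(f)/\sum_P\Psi_P(1)$. By (8), this is within a factor $s$ of $\Phi(f)/m$.

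*Size.* The first two factors of $\Psi_P$ have at most $k/2$ variables. The third has at most $k$, and at most $k/2$ when $D=\varnothing$. Since the third factor itself has second index $\varnothing$, the number of variables halves within every two levels. The recursion therefore has depth at most $2\lceil\log n\rceil$ and branching at most $3s$. This gives the size bound.

*Error.* Error factors multiply at products, and a sum has at most the largest error factor of its terms. So fix one term at each step of the recursion. For each $i\ge0$, every variable then lies in at most two fragments whose number of variables is in $(2^iL,2^{i+1}L]$. The number of fragments with more than $L$ variables is thus at most $\sum_i2n/(2^iL)=4n/L$.

Each of these costs a factor $s$ and creates at most three terminal fragments, which cost a factor 2 each. The total factor is at most $2(8s)^{4n/L}$. □

Taking $L=\Theta(\log t)$ gives the bound stated in the introduction. For polynomial $s$, its exponent is within a factor $O(\log n)$ of that in Theorem 1.

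**Proposition 2** *(Complete observations).* *Let $\mathsf G$ be a CSPN over a class $A$ and features $U_1,\dots,U_k$. Suppose that some member $Q$ gives every feature vector positive probability and is computed by a tree of size $t$. For every $\epsilon>0$, there is a tree-shaped CSPN of size $O(kt)$ that matches the lower and upper posteriors of $\mathsf G$ within $\epsilon$ on all complete feature vectors.*

**Proof.** Give the root $2k+2$ precise children: the distributions $Q(\cdot\mid U_i=b)$, and the two products of $[A=a]$ with uniform features. Conditioning a tree on one variable does not increase its size.

For each feature vector $v$ and each endpoint $p$ of its posterior interval, consider the distribution proportional to

$$(u,a)\longmapsto Q(u,a)\sum_i\mathbb 1_{u_i\ne v_i}+\xi\big(ap+(1-a)(1-p)\big),\qquad\xi>0.$$

It is a mixture of the children. Its posterior at $v$ is $p$. At any $u\ne v$, its posterior tends to $Q(A=1\mid u)$ as $\xi\to0$, and this value lies in the interval of $u$.

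Let the credal set of the root be the convex hull of these finitely many weight vectors. The posterior of a mixture lies between the extreme posteriors of its components, so any sufficiently small $\xi$ works. □

By Lemma 1, a tree of size $O(n^3)$ therefore matches $\mathsf C_{n,\gamma}$ arbitrarily well on complete observations. For fixed $\gamma$, matching it even coarsely under missing features takes $2^{\Omega(n)}$ nodes.

## 7. Conclusions

The tractable non-tree circuits of [8] can be exponentially smaller than any tree that approximates their inferences. For trees with unrestricted local credal sets, we have proved this for class posteriors at every constant additive error below $1/2$, and for upper probabilities of evidence at every constant factor. Depth reduction, which limits the benefit of sharing in precise circuits, does not extend to credal ones. What remains is the approximate form in Theorem 3, whose worst-case loss is optimal up to a logarithmic factor in the exponent.

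Some questions remain open. Theorem 2 needs a positive margin $\gamma$, so it does not cover trees that merely produce the same dominance decisions. Its proof uses evidence of exponentially small probability, and we have no lower bound for likely evidence alone. Finally, our circuits mix precise and imprecise sum nodes, and we do not know whether the gap persists when every sum node has the same constant contamination.
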